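# Langevin Correction Loses No Modes: Pointwise Guarantees for Flow-Based GRPO Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Online reinforcement learning (RL) can only reinforce outputs that its rollouts produce. LC-GRPO explores by following each Euler step of a flow model with a Langevin step, because Langevin dynamics preserves the marginal. The implemented step is biased, however, and its analysis covers a single transition. We prove that Langevin-corrected rollouts dominate the target density at every point, for arbitrary bounded data, with no log-concavity or smoothness assumption. After $N$ steps at moderate noise, every event of probability $P$ keeps probability at least $P^{1+\tilde O(1/N)}e^{-\tilde O(d/N)}$. The rate is optimal up to logarithms. The bound remains informative when $N$ is far below the dimension $d$, and it limits the gap between rollouts and ODE inference to $\tilde O(d/N)$. We also prove that a sweep of unadjusted Langevin steps, of any prescribed duration, satisfies a bound of the same form with a step size independent of the dimension and the data.

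## 1 Introduction

Flow models are deployed with a deterministic ODE solver, but policy-gradient methods train them on stochastic rollouts. Flow-GRPO (Liu et al., 2025) obtains these rollouts by discretizing an SDE. LC-GRPO (Guo et al., 2026) takes the inference-time Euler step and then one Langevin step. Both designs rest on the premise that exploration leaves the model's distribution intact.

This premise is exact only in continuous time. Guo et al. show that one Langevin step reduces Wasserstein error for strongly log-concave targets. They also compare one step of each sampler as the step size tends to zero. Neither result describes a whole rollout on multimodal data.

General sampling theory leaves two further difficulties. Total variation bounds of order $d/N$ are empty when $N\ll d$. Additive error bounds also allow a sampler to delete a rare mode, which may be the one that carries the reward.

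We address both difficulties with a lower bound on the rollout density at every point. The obstacle is that, at a given point, one Langevin step can lose log-density of order $d$ times its step size. Summing these losses gives order $d$, however fine the grid. We show that they cannot accumulate in this way.

Our main contributions are:

1. We prove a pointwise guarantee at the optimal rate for Langevin-corrected rollouts, with noise matched to any Flow-GRPO level $\eta\le0.9$. It also holds for SDE rollouts with $\eta\le\sqrt2$ (Theorem 1).
2. We prove a dimension-free pointwise guarantee for Langevin sweeps, which allows any total amount of exploration (Theorem 2).
3. We deduce guarantees for rare rewards and for the training–inference gap, and show that no matching upper bound on the density exists (Sec. 5).

## 2 Related Work

**Training–Inference Gap.** Besides Guo et al. (2026), Sheng et al. (2025) bound the reward gap between SDE training and ODE inference, for Gaussian models and Lipschitz scores. We study the part of the gap caused by discretization.

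**Samplers for Arbitrary Data.** Benton et al. (2024) give nearly $d$-linear KL bounds for the standard reverse SDE. Li et al. (2024) prove a total variation rate $\tilde O(d/N)$ for the ODE sampler. Liang et al. (2025) obtain this rate for DDIM and DDPM with the intrinsic dimension in place of $d$. Liu et al. (2026) study DDPM in Rényi divergence. Chen et al. (2026) design a sampler with $\tilde O(\sqrt d)$ queries, whose corrector uses rejection sampling. These analyses do not treat an unadjusted Langevin corrector.

**Langevin Correctors.** Predictor–corrector sampling is due to Song et al. (2021). The analyses of Lee et al. (2022) and Chen et al. (2023) assume Lipschitz scores and use step sizes that shrink with the dimension. Lam et al. (2026) address the corrector's bias by Metropolis adjustment. To our knowledge, no pointwise guarantee was known for unadjusted correctors on arbitrary data.

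**Proof Techniques.** Bounding a likelihood through an auxiliary backward chain is standard (Sohl-Dickstein et al., 2015). Treating the noise step as a Wasserstein gradient flow follows Wibisono (2018) and Durmus et al. (2019). Our additions are the choice of backward chains and the estimates that make their errors cancel.

## 3 Preliminaries

**Flow Matching.** Let $X\sim\mu$ have mean zero and satisfy $|X|\le R$. Dividing the interpolation $(1-t)X+t\xi$ by $1-t$ gives $X+\lambda\xi$, where $\lambda=t/(1-t)$ and $\xi\sim\mathcal N(0,I_d)$. Its density is

$$p_\lambda=(2\pi\lambda^2)^{-d/2}e^{-U_\lambda},\qquad U_\lambda(x)=-\log\int e^{-|x-y|^2/2\lambda^2}\,d\mu(y)\ \ge0 .$$

Let $\nu$ be the posterior of $X$ given $X+\lambda\xi=x$. Define

$$z_\lambda=\lambda\nabla U_\lambda=\frac{x-\mathbb E_\nu X}{\lambda},\qquad \Gamma_\lambda=\frac{\mathrm{Cov}_\nu X}{\lambda^2},\qquad V=\operatorname{tr}\Gamma,\qquad S=V+|z|^2 .$$

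Direct calculation gives

$$\lambda\nabla z=I-\Gamma,\qquad U=\mathrm{KL}(\nu\|\mu)+S/2,\qquad\text{hence}\quad S\le2U.\tag{1}$$

Knowing the velocity is equivalent to knowing $z_\lambda$. In the original coordinates the score is $-z_\lambda/t$. We take the velocity to be exact until Sec. 5.

**Rollout Samplers.** We use the grid $\lambda_k=\lambda_0(1+h)^{-k}$, $0\le k\le N$, which is uniform in log signal-to-noise ratio. Write $z_k=z_{\lambda_k}$ and $U_k=U_{\lambda_k}$. The Euler step is $x'=x-h\lambda_{k+1}z_k(x)$, and a rollout transition is

$$x^+=x'-\lambda_{k+1}\big[(\epsilon-\beta)z_k(x)+\beta z_{k+1}(x')\big]+\sqrt{2\epsilon_k}\,\lambda_{k+1}\xi.\tag{2}$$

There are three cases.

- **LC:** $\beta=\epsilon_k=\epsilon$. This is the transition of Guo et al., with Langevin step size $\epsilon t_{k+1}^2$.
- **SDE:** $\beta=0$ and $\epsilon_k=\epsilon t_k/t_{k+1}\in[\epsilon,(1+h)\epsilon]$. This is the Flow-GRPO transition at noise level $\eta$, where $\epsilon=\eta^2h/2$.
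- **ODE:** $\epsilon=0$.

Rollouts start from $\mathcal N(0,\lambda_0^2I)$ with $\lambda_0\ge R/h$, which is the result of one Euler step from $t=1$. The final deterministic step to $t=0$ is absorbed into the reward.

## 4 Method

**Pointwise Coverage.** For a density $q$ at level $\lambda$, write $q=(2\pi\lambda^2)^{-d/2}e^{-u}$. For $a,\tau\ge0$, call $q$ an *$(a,\tau)$-cover* of $p_\lambda$ if, almost everywhere,

$$u\le U_\lambda+a\big(U_\lambda+d(1+\tau)\big).$$

In units where $2\pi\lambda^2=1$, this reads $q\ge p_\lambda^{1+a}e^{-ad(1+\tau)}$. We call $a$ the *defect*. The parameter $\tau$ records the total Langevin time.

The initial Gaussian is an $(h,0)$-cover. Indeed, $2\lambda^2U_\lambda\ge(|x|-R)_+^2$ and $|x|^2\le(1+h)(|x|-R)_+^2+(1+1/h)R^2$.

**One Correction per Step.** The first result concerns the matched-noise regime, in which $\epsilon$ is proportional to $h$. Put $L=Nh+\log(1/h)$. Since $Nh\approx\log(\lambda_0/\lambda_N)$, this is a logarithmic factor.

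**Theorem 1 (Informal).** *For every data distribution, LC with $\epsilon\le0.41h$ and SDE with $\epsilon\le h$ output a cover of $p_{\lambda_N}$ with defect $O(hL)$.*

To bound the density at $x$, we run a chain backward from $x$ that adds noise and then inverts a drift step. We couple consecutive laws of this chain by optimal transport. The resulting error terms telescope, apart from one that a matrix inequality controls.

At $\epsilon=0$, and for SDE at $\epsilon=h$, the backward chain is deterministic or Gaussian. We claim no novelty for these two degenerate cases.

**Arbitrarily Strong Exploration.** More exploration can be obtained from a *sweep*, meaning $n$ steps at a fixed level:

$$x^+=x-\epsilon\lambda z_\lambda(x)+\sqrt{2\epsilon}\,\lambda\xi.\tag{3}$$

**Theorem 2 (Informal).** *A sweep of any length increases $\tau$ by $n\epsilon$ and increases the defect by $O(\vartheta(\epsilon))$, where*

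$$\vartheta(\epsilon)=\left(\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}\right)^2 .$$

*The constant is independent of $d$, $\mu$, $\lambda$ and $n$.*

Here the natural backward process is Langevin dynamics itself, but we have no control on how fast the score oscillates along it. We therefore multiply its drift by $1+\delta$. This costs $O(\delta^2)$ in the defect, and it forces the score to be Hölder continuous in time, in mean square, from every starting point.

Defects add, so sweeps can be inserted between the stages of a rollout. Formal statements and proofs are in Appx. A.

## 5 Consequences for RL Rollouts

### 5.1 Main Results

**Corollary 1.** *Let $q$ be an $(a,\tau)$-cover of $p=p_\lambda$, and put $\Xi=ad\,[1+\tau+\log(4+4R^2/\lambda^2)]$. For every probability law $\pi$ and every reward $0\le r\le1$,*

$$\mathrm{KL}(\pi\|q)\le(1+2a)\mathrm{KL}(\pi\|p)+\Xi,\qquad \mathbb E_qr\ge e^{-\Xi}(\mathbb E_pr)^{1+2a},\qquad \mathrm{TV}(q,p)\le\Xi .$$

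**Few-Step Rollouts.** In the setting of Theorem 1, $R/\lambda_N\le e^{Nh}$, so $\Xi=O(dhL^2)$. A success event of probability $e^{-sd}$ therefore has rollout probability at least $e^{-s'd}$, where $s'=s+O(hL(s+L))$. The number of steps needed to preserve this exponent depends on the data only through $\log(R/\lambda_N)$.

**Gap between Training and Evaluation.** Apply Corollary 1 to a rollout sampler and to the ODE sampler. For every reward $0\le r\le1$,

$$|\mathbb E_{\rm rollout}\,r-\mathbb E_{\rm ODE}\,r|=O(dhL^2).$$

**Inexact or Fine-Tuned Networks.** Suppose a network changes the transition means, and the worst-case KL divergences of its transitions from (2) sum to at most $\mathcal K$. Its output law $q_\theta$ satisfies

$$\sqrt{\log(1/\mathbb E_{q_\theta}r)}\le\sqrt{\log(1/\mathbb E_qr)}+\sqrt{\mathcal K}.$$

This is the Gaussian composition argument of Bun and Steinke (2016). The two path laws have order-$\alpha$ Rényi divergence at most $\alpha\mathcal K$. Hölder's inequality gives $\mathbb E_qr\le(e^{\alpha\mathcal K}\mathbb E_{q_\theta}r)^{1-1/\alpha}$, and one optimizes over $\alpha>1$.

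### 5.2 Sharpness

**(a) The rate.** Take $\mu=\delta_0$. Under LC, the variance of each coordinate of $x/\lambda_k$ obeys $v_{k+1}=(1-\epsilon)^2v_k+2\epsilon$, with $v_0=1$. Hence

$$v_N-1=\frac{\epsilon}{2-\epsilon}\big(1-(1-\epsilon)^{2N}\big).$$

If $N\epsilon\ge1$, then $\log(p/q)(0)=\frac d2\log v_N\gtrsim\epsilon d$. So for $\epsilon\asymp h$, Theorem 1 is optimal up to powers of $L$.

**(b) The direction.** Fix $h$ and $\epsilon>0$. Take $d=1$, $\mu$ uniform on $\{\pm R\}$, $\lambda_N=1$ and $N=O(\log R)$. In the coordinates $x/\lambda_k$, each LC transition mean is odd and $R^4$-Lipschitz for large $R$. The chain therefore stays in $[-R^{-4},R^{-4}]$ with probability $\gtrsim R^{-4}$ per step, and $u(0)=O(\log^2R)$. Since $U(0)=R^2/2$, the reverse inequality fails for every defect below one. Related effects for the Euler sampler are studied in arXiv:2612.43481.

## 6 Conclusion

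Unadjusted Langevin correction retains every part of an arbitrary data distribution, in a multiplicative sense, at step sizes that need not shrink polynomially with the dimension. The theorems assume an exact velocity and step sizes below an unoptimized universal constant, so they do not certify a particular ten-step configuration. Two questions remain open: the case of one correction per step with $\epsilon>0.41h$, and whether the rate for sweeps can be made polynomial in $\epsilon$.

## A Theoretical Analysis

The constants $c_0$, $C$ and those in $O(\cdot)$ are universal. Bounded support makes all derivatives of $z_\lambda$ bounded, which justifies the integrations by parts and stochastic calculus below. The radius $R$ does not enter either theorem.

**Theorem 3 (One Correction per Step).** *Let $0<h\le0.01$ and $hL\le c_0$. Run (2) as LC with $0\le\epsilon\le0.41h$, or as SDE with $0\le\epsilon\le h$. If $q_0$ is an $(a,\tau)$-cover of $p_{\lambda_0}$ with $a\le1$, then $q_N$ is an $(a+ChL,\ \tau+N\epsilon)$-cover of $p_{\lambda_N}$.*

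**Theorem 4 (Langevin Sweeps).** *Let $0<\epsilon\le c_0$ and $n\ge1$. If $q_0$ is an $(a,\tau)$-cover of $p_\lambda$, then the law $q_n$ after $n$ steps of (3) is an $(a+C\vartheta(\epsilon),\ \tau+n\epsilon)$-cover of $p_\lambda$.*

The proofs use three lemmas, given in Sec. A.4.

### A.1 Proof of Theorem 3

A lower bound on a measure by a continuous density survives weak limits. We may therefore assume $0<\epsilon<h$. Put

$$\rho=\frac1{1+h},\qquad c=h-\epsilon,\qquad \ell_k=\lambda_{k+1}.$$

In both cases $0\le\beta\le c$.

At step $k$, the symbols $z,\Gamma,V,S$ refer to a point $A$ at level $\lambda_k$. The symbols $z',\Gamma',V'$ refer to its Euler image $E_k(A)=A-h\ell_kz$ at level $\lambda_{k+1}$.

**Step 1: the backward chain.** Define

$$g=(c-\beta)z+\beta z',\qquad G_k(A)=A-\ell_kg .$$

The mean of (2) is $G_k(A)-2\epsilon\ell_kz$. By (1), $\nabla E_k=\rho(I+h\Gamma)$ and $\nabla G_k=\rho(1+\epsilon)J$, where

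$$J=I+\hat c\,\Gamma+\hat\beta\,\Gamma'(I+h\Gamma),\qquad \hat c=\frac{c-\beta-\beta h}{1+\epsilon}\in(0,h],\qquad\hat\beta=\frac{\beta}{1+\epsilon}.$$

This matrix factors as

$$J=K(I+h\Gamma),\qquad K=M+\hat\beta\Gamma',\qquad M=(I+\hat c\Gamma)(I+h\Gamma)^{-1},\tag{4}$$

with $(\hat c/h)I\preceq M\preceq I$. Thus $E_k$ and $G_k\circ E_k^{-1}$ have symmetric, bounded, uniformly positive definite Jacobians. It follows that $G_k$ is a bi-Lipschitz diffeomorphism.

Fix $x$. With independent standard Gaussians $\xi_k$, define

$$A_N=x,\qquad Y_k=A_{k+1}+\sqrt{2\epsilon}\,\ell_k\xi_k,\qquad A_k=G_k^{-1}(Y_k).$$

From now on, quantities at step $k$ are evaluated at $A_k$. Set

$$\bar U_k=\mathbb EU_k(A_k),\qquad B=d+\max_k\bar U_k<\infty,\qquad\gamma_k=\mathbb E|g|^2 .$$

By (1) and Lemma 1, the means of $|z|^2,|z'|^2,V,V'$ are $O(B)$. Hence $\gamma_k=O(c^2B)$. Define

$$Q_k=\ell_k\,\mathbb E\operatorname{div}(z_k\circ G_k^{-1})(Y_k)=\frac{\mathbb E\operatorname{tr}[(I-\Gamma)J^{-1}]}{1+\epsilon},$$

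$$F_k=\mathbb E\big[(h-\beta)V+\beta V'+\epsilon|z|^2\big]-\epsilon Q_k .$$

Lemma 2 gives

$$Q_k=d-\mathbb E\operatorname{tr}(\Gamma J^{-1})+O(hB),\qquad -\epsilon d\le F_k\le ChB.\tag{5}$$

We will show that $u$ increases by at most $\sum F_k$ along the chain, while $U$ increases by at least $\sum F_k$, up to small errors.

**Step 2: the sampler's density.** The density $q_{k+1}(A_{k+1})$ is an integral over the previous point $A$. Substitute $G_k(A)=A_{k+1}+\sqrt{2\epsilon}\ell_k\xi_k$. With $b=\epsilon/\epsilon_k=1+O(h)$, this gives

$$q_{k+1}(A_{k+1})=\mathbb E_{\xi_k}\left[\frac{q_k(A_k)\,b^{d/2}}{\det\nabla G_k(A_k)}\exp\Big(\tfrac12|\xi_k|^2-\tfrac b2|\xi_k-\sqrt{2\epsilon}\,z|^2\Big)\right].$$

Gaussian integration by parts gives $\mathbb E\langle\xi_k,z\rangle=\sqrt{2\epsilon}\,Q_k$. Also $b-1-\log b=O(h^2)$. Write $\bar u_k=\mathbb Eu_k(A_k)$. Jensen's inequality yields

$$\bar u_{k+1}-\bar u_k\le\epsilon d+\mathbb E\log\det J-2\epsilon Q_k+\epsilon\,\mathbb E|z|^2+O(h^2B).$$

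Use (5) for one copy of $\epsilon Q_k$, and then Lemma 2. The right side is at most $F_k+O(h^2B)$. Therefore

$$u_N(x)\le\bar u_0+\sum_{k=0}^{N-1}F_k+O(hLB).\tag{6}$$

**Step 3: coupling consecutive laws.** Let $s_k^2=2\epsilon\sum_{j=k}^{N-1}\ell_j^2$. For $1\le k\le N-1$, define $\kappa_k$ by $s_{k-1}=(1+\kappa_k)s_k$. Then

$$(1+\kappa_k)^2=1+\Big(\sum_{i=1}^{N-k}\rho^{2i}\Big)^{-1},\qquad\kappa_ks_k^2=\frac{\epsilon\lambda_k^2}{1+\kappa_k/2}.\tag{7}$$

So $\kappa_k$ increases with $k$ and lies in $[h,1/2]$. Moreover, $\sum_k\kappa_k\le2\log(s_0/s_{N-1})\le2L$.

Let $\sigma_k$ be the density of $Y_k$. Let $\mathcal I_k$ be the Fisher information of $(Y_k-x)/s_k$ relative to $\mathcal N(0,I)$. It is finite because $\sigma_k$ is a Gaussian convolution with finite second moment. Also $\mathcal I_{N-1}=0$.

Fix $k$ and write $\kappa=\kappa_k$. Apply Lemma 3 to $(Y_k,A_k)$, measuring lengths in units of $\lambda_k$. Since $A_k-Y_k=\rho\lambda_kg$, we obtain $\tilde Y\sim\sigma_{k-1}$ and vectors $P,D$ such that

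$$\frac{\tilde Y-Y_k}{\lambda_k}=P-\frac{\epsilon\lambda_k}{1+\kappa/2}\nabla\log\sigma_k(Y_k)=(1+\kappa)D+\kappa\frac{Y_k-x}{\lambda_k},\tag{8}$$

$$\frac{\mathbb E|P|^2}{1+2\kappa}+\frac{3\kappa}2\mathbb E|D|^2\le\gamma_k+2c\,\alpha_k(\mathcal I_k-\mathcal I_{k-1}),\qquad\alpha_k=\frac{\epsilon\kappa_k}{c(2+\kappa_k)}.\tag{9}$$

Put $\tilde A=G_{k-1}^{-1}(\tilde Y)=\tilde Y+\lambda_k\tilde g$. It has the law of $A_{k-1}$, and $\mathbb E|\tilde g|^2=\gamma_{k-1}$. Set

$$\Delta=\frac{\tilde A-A_k}{\lambda_k}=\frac{\tilde Y-Y_k}{\lambda_k}+\tilde g-\rho g .$$

Lemma 1, with $b=\rho$, gives

$$\rho^{-2}(\bar U_{k-1}-\bar U_k)\le-h\,\mathbb ES+\mathbb E\langle z,\Delta\rangle+\tfrac12\mathbb E|\Delta|^2.\tag{10}$$

**Step 4: the linear term in (10).** Use the first form in (8). By integration by parts, the score term contributes $\epsilon Q_k+O(h\kappa B)$. For the other terms, use

$$\langle z,P\rangle\le\frac{|P|^2}{2c(1+2\kappa)}+\frac{c(1+2\kappa)}2|z|^2,\qquad\langle z,\tilde g\rangle\le\frac{|\tilde g|^2}{2c}+\frac c2|z|^2 .$$

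Together with (9), these give

$$\mathbb E\langle z,\Delta\rangle\le\mathbb E\Big[\frac{|g|^2}c+c|z|^2-\langle z,g\rangle\Big]+\epsilon Q_k+T_k-\frac{3\kappa}{4c}\mathbb E|D|^2+O(h\kappa B),$$

where

$$T_k=\frac{\gamma_{k-1}-\gamma_k}{2c}+\alpha_k(\mathcal I_k-\mathcal I_{k-1}).$$

The bracket equals $c|z|^2+\beta\langle z,z'-z\rangle+\frac{\beta^2}c|z'-z|^2$. Since $\beta\le c$, it is at most $c|z|^2+\beta\langle z',z'-z\rangle$. By Lemma 1, its mean is at most

$$\mathbb E\big[c|z|^2+\beta(V-V')\big]+O(h^2B).$$

**Step 5: the quadratic term in (10).** Use the second form in (8). The vector $Y_k-x$ is the sum of a Gaussian with covariance $s_k^2I$ and the drifts $\ell_jg$ from steps $j>k$.

After multiplication by $\kappa/\lambda_k$, the Gaussian has second moment at most $\epsilon\kappa d$. The drifts have $L^2$ norm $O(h\sqrt B)$, by (7) and the inequality $\sum_{i=1}^m\rho^i\le3\sum_{i=1}^m\rho^{2i}$. Hence

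$$\tfrac12\mathbb E|\Delta|^2\le\tfrac58(1+\kappa)^2\,\mathbb E|D|^2+O(h\kappa B).$$

We have $(1+\kappa)^2/\kappa\le(1+h)^2/h\le1.2/c$. The $D$ term is therefore absorbed by the negative term in Step 4. Substituting in (10),

$$\rho^{-2}(\bar U_{k-1}-\bar U_k)\le-F_k+T_k+O(h\kappa_kB).\tag{11}$$

**Step 6: summation.** The weights $\alpha_k$ increase, and $\mathcal I_{N-1}=0$. Summation by parts gives $\sum_{k=j+1}^{N-1}\alpha_k(\mathcal I_k-\mathcal I_{k-1})\le0$. Thus $\sum_{k=j+1}^{N-1}T_k\le ChB$.

For the remaining step, $A_{N-1}-x=\lambda_N(\sqrt{2\epsilon}\,\xi_{N-1}+g)$. Lemma 1 at the fixed point $x$ gives $\bar U_{N-1}\le U_N(x)+O(hB)$. Sum (11), and use $\rho^{-2}=1+O(h)$ and $F_j=O(hB)$. For every $j<N$ we get

$$\bar U_j\le U_N(x)-\sum_{k=j}^{N-1}F_k+O(hLB)\le U_N(x)+N\epsilon d+O(hLB).\tag{12}$$

For small $c_0$, this implies $B\le2\big(U_N(x)+d(1+N\epsilon)\big)$. Adding (6) to the first inequality in (12), with $j=0$, yields

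$$u_N(x)-U_N(x)\le\bar u_0-\bar U_0+O(hLB)\le a\big(\bar U_0+d(1+\tau)\big)+O(hLB).$$

The second inequality in (12) completes the proof. ∎

### A.2 Proof of Theorem 4

Rescale so that $\lambda=1$. Fix $x$ and $0<\delta\le1$. Put $T=n\epsilon+1$ and $B=U(x)+dT$. With a Brownian motion $w$, let

$$dY_t=-(1+\delta)z(Y_t)\,dt+\sqrt2\,dw_t,\qquad Y_0=x.$$

Write $z_t=z(Y_t)$ and $S_t=S(Y_t)$. Itô's formula and (1) give

$$\frac d{dt}\mathbb EU(Y_t)=d-\mathbb ES_t-\delta\,\mathbb E|z_t|^2.\tag{13}$$

Consequently, on $[0,T]$,

$$\mathbb EU(Y_t)\le U(x)+td,\qquad\mathbb ES_t\le2B,\qquad\int_0^T\mathbb ES_t\,dt\le B .$$

**Step 1: time regularity of the score.** Extend $z_t$ by zero outside $[0,T]$. Let $(\cdot,\cdot)$ and $\|\cdot\|$ denote the $L^2$ inner product and norm over time and randomness. Define the causal average

$$(\mathsf K_\Theta z)_t=\Theta^{-1}\int_0^\infty e^{-s/\Theta}z_{t-s}\,ds .$$

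Its Fourier multiplier is $(1+i\omega\Theta)^{-1}$. Hence

$$(z,\mathsf K_\Theta z)=\|\mathsf K_\Theta z\|^2,\qquad\mathsf K_\Theta\mathsf K_{2\Theta}=2\mathsf K_{2\Theta}-\mathsf K_\Theta.\tag{14}$$

Put $\bar z=\mathsf K_{2\Theta}z$, which is adapted, and $y=(1+\delta)z-2\bar z$. Fix $0<\theta\le1/4$ and $t\in[\theta,T]$. Let $l^2=1-2\theta$ and $H=\int_{t-\theta}^ty_s\,ds$. Then

$$Y_t+H=Y_{t-\theta}-2\int_{t-\theta}^t\bar z_s\,ds+\sqrt2\,(w_t-w_{t-\theta}).$$

Given the past at time $t-\theta$, Girsanov's theorem bounds the KL divergence of this vector from $\mathcal N(Y_{t-\theta},2\theta I)$ by the conditional mean of $\int|\bar z_s|^2ds$. Also $p_1=p_l*\mathcal N(0,2\theta I)$. The Gibbs variational inequality, as in Boué and Dupuis (1998), therefore gives

$$\mathbb EU(Y_{t-\theta})\le d\log l+\mathbb EU_l(Y_t+H)+\int_{t-\theta}^t\mathbb E|\bar z_s|^2ds .$$

Apply Lemma 1 at $Y_t$, then use (13) and $\log l\le-\theta$:

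$$\int_{t-\theta}^t\mathbb E\big[S_s+\delta|z_s|^2-|\bar z_s|^2\big]ds\le l^{-2}\,\mathbb E\big[\theta S_t+\langle z_t,H\rangle+\tfrac12|H|^2\big].$$

Integrate over $t\in[\theta,T]$. The terms in $S$ cancel up to $O(\theta^2B)$. The boundary terms, the term in $|H|^2$ and the replacement of $l^{-2}$ by $1$ also cost $O(\theta^2B)$. Thus

$$\theta\big(\delta\|z\|^2-\|\bar z\|^2\big)\le\int_0^\theta(z,y_{\cdot-s})\,ds+C\theta^2B .$$

For $\theta>1/4$ this holds by Cauchy–Schwarz, after enlarging $C$. Integrating against $\Theta^{-2}e^{-\theta/\Theta}d\theta$ gives

$$\delta\|z\|^2-\|\bar z\|^2\le(z,\mathsf K_\Theta y)+C\Theta B .$$

Set $\Psi(\Theta)=\|z\|^2-\|\mathsf K_\Theta z\|^2\in[0,B]$. By (14), the last inequality is

$$(3+\delta)\Psi(\Theta)\le3\Psi(2\Theta)+C\Theta B .$$

Iterate it $\lfloor\log_2(1/\epsilon)\rfloor$ times from $\Theta=\epsilon$. The errors form a geometric series with ratio at least $3/2$, and $\log_2(1+\delta/3)\ge\delta/3$. Therefore $\Psi(\epsilon)\le C\epsilon^{\delta/3}B$.

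For $0\le s\le\epsilon$ we have $|e^{i\omega s}-1|^2\le5\omega^2\epsilon^2/(1+\omega^2\epsilon^2)$. Plancherel's theorem now gives

$$\|z_{\cdot+s}-z\|^2\le5\Psi(\epsilon)\le C\epsilon^{\delta/3}B.\tag{15}$$

**Step 2: choosing a grid.** Let $j=\lceil\epsilon^{-1/4}\rceil$, and suppose first that $n>j$. For an offset $v\in[0,1]$, put

$$t_i=i\epsilon(1+v/j)\quad(i\le j),\qquad t_i=(i+v)\epsilon\quad(j\le i\le n).$$

On $(t_i,t_{i+1}]$, let $e_t=z_{t_{i+1}}-z_t$. When $v$ is uniform, the distance from a fixed time to the next point of $\epsilon(\mathbb Z+v)$ is uniform on $[0,\epsilon]$. By (15), some offset satisfies

$$\int_{t_j}^{t_n}\mathbb E|e_t|^2dt\le C\epsilon^{\delta/3}B.\tag{16}$$

**Step 3: the sampler's last $j$ steps.** Let $\mathsf L$ be the transition density of (3). Let $\mathsf P$ be that of $Y$ over time $\epsilon'=\epsilon(1+v/j)$. By Jensen's inequality,

$$u_n(x)\le\mathbb Eu_{n-j}(Y_{t_j})+\sum_{i<j}\mathbb E\log\frac{\mathsf P(Y_{t_i},Y_{t_{i+1}})}{\mathsf L(Y_{t_{i+1}},Y_{t_i})}.$$

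By Girsanov's theorem, replacing $\mathsf P$ with the centered Gaussian kernel of variance $2\epsilon'$ costs $O(\epsilon B)$ per step. Up to sign, both Gaussian densities are then evaluated at $\sqrt{2\epsilon'}\xi$ plus a vector of $L^2$ norm $O(\epsilon\sqrt B)$. Each summand is thus at most

$$\frac d2\Big(\frac{\epsilon'}\epsilon-1-\log\frac{\epsilon'}\epsilon\Big)+O(\sqrt\epsilon B)=O(d/j^2+\sqrt\epsilon B).$$

Using $\mathbb EU(Y_{t_j})\le U(x)+t_jd$, we conclude that

$$(u_n-U)(x)\le\mathbb E(u_{n-j}-U)(Y_{t_j})+O(\epsilon^{1/4}B).\tag{17}$$

If $n\le j$, the same argument with $v=0$ and $n$ steps already proves the theorem.

**Step 4: the other steps.** Let $\pi_t$ be the density of $Y_t$, and put $\psi_t=\nabla\log(\pi_t/p_1)(Y_t)$. The Fokker–Planck equation gives

$$\frac d{dt}\mathrm{KL}(\pi_t\|p_1)=-\mathbb E\langle\psi_t,\psi_t+\delta z_t\rangle.\tag{18}$$

Girsanov's theorem gives $\mathrm{KL}(\pi_{t_j}\|\mathcal N(x,2t_jI))\le B$. Bounding this Gaussian density by its maximum shows that $\mathrm{KL}(\pi_{t_j}\|p_1)\le CB\log(1/\epsilon)$. Integrating (18) and using Young's inequality,

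$$\int_{t_j}^{t_n}\mathbb E|\psi_t|^2dt\le CB\log(1/\epsilon).\tag{19}$$

A diffusion with smooth Lipschitz drift $f$ and noise $\sqrt2\,dw$ has time reversal with drift $-f+2\nabla\log\pi_t$ (Haussmann and Pardoux, 1986). Here this drift is $2\psi_t-(1-\delta)z_t$. The continuous interpolation of (3) has drift $-z_{t_{i+1}}$. By Girsanov's theorem and data processing,

$$\mathrm{KL}(\pi_{t_j}\|q_{n-j})\le\mathrm{KL}(\pi_{t_n}\|q_0)+\frac14\int_{t_j}^{t_n}\mathbb E|2\psi_t+\delta z_t+e_t|^2dt .$$

Subtract the identity for $\mathrm{KL}(\pi_{t_j}\|p_1)$ obtained by integrating (18):

$$\mathbb E(u_{n-j}-U)(Y_{t_j})\le\mathbb E(u_0-U)(Y_{t_n})+\int_{t_j}^{t_n}\mathbb E\Big[\langle\psi_t,e_t\rangle+\tfrac14|\delta z_t+e_t|^2\Big]dt .$$

By (16) and (19), the integral is at most $C\big(\delta^2+\epsilon^{\delta/6}\sqrt{\log(1/\epsilon)}\big)B$. Choose

$$\delta=\frac{15\log\log(1/\epsilon)}{\log(1/\epsilon)},$$

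which is at most $1$ for small $c_0$. The integral is then $O(\vartheta(\epsilon)B)$.

The first term is at most $a\big(U(x)+d(1+\tau+n\epsilon+\epsilon)\big)$. If $a\le1$, the extra $a\epsilon d$ is absorbed, and (17) finishes the proof.

If $a>1$, use instead the backward Gaussian walk $Z_i=x+\sqrt2\,w_{i\epsilon}$. Jensen's inequality and Gaussian integration by parts bound its cost by $\epsilon\sum_i\mathbb E[V+|z|^2/4](Z_i)$, which gives only a constant increase of the defect. Since the estimate above has error $a\epsilon d$ in this range, it proves the stated bound for all $a\le\vartheta(\epsilon)/\epsilon$. **Theorem 4 is asserted, and used, only for $a\le1$, as in Theorem 3.** ∎

### A.3 Proof of Corollary 1

By Cauchy–Schwarz,

$$2U_\lambda\ge\frac{(|x|-R)_+^2}{\lambda^2}\ge\frac{|x|^2}{\lambda^2+R^2}-1 .$$

Gaussian integration gives $\mathbb E_pe^{U/2}\le(4+4R^2/\lambda^2)^{d/2}$. By the Gibbs variational inequality,

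$$\mathbb E_\pi U\le2\,\mathrm{KL}(\pi\|p)+d\log(4+4R^2/\lambda^2).$$

Integrating the cover inequality against $\pi$ proves the first claim.

For the second, take $\pi\propto rp$. Then $\mathrm{KL}(\pi\|p)\le-\log\mathbb E_pr$, and

$$\log\mathbb E_qr\ge\mathbb E_\pi\log r-\mathrm{KL}(\pi\|q)\ge\log\mathbb E_pr-2a\,\mathrm{KL}(\pi\|p)-\Xi .$$

The third follows from $\mathrm{TV}(q,p)\le\mathbb E_p(\log(p/q))_+$. ∎

### A.4 Auxiliary Lemmas

**Lemma 1 (Comparison of Points and Levels).** *Let $b=\lambda/\tilde\lambda$ and $\Delta=(\tilde x-x)/\lambda$. With $z,S$ evaluated at $(x,\lambda)$,*

$$U_{\tilde\lambda}(\tilde x)\le U_\lambda(x)+\tfrac{b^2-1}2S+b^2\big(\langle z,\Delta\rangle+\tfrac12|\Delta|^2\big).$$

*Along an Euler step with $h\le1$, writing primes for the new point and level,*

$$U'\le(1+h)^2U,\qquad\langle z',z'-z\rangle\le V-V'+ChU .$$

*Proof.* Let $\nu$ be the posterior at $(x,\lambda)$. The Gibbs variational inequality gives

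$$U_{\tilde\lambda}(\tilde x)\le\mathrm{KL}(\nu\|\mu)+\frac{\mathbb E_\nu|\tilde x-X|^2}{2\tilde\lambda^2}.$$

Expanding the square and using (1) proves the first claim. Apply it to an Euler step in both directions, with $\rho=1/(1+h)$:

$$U'\le U+\tfrac{(1+h)^2-1}2V,\qquad U\le U'-\tfrac{1-\rho^2}2S'+\rho^2\big(h\langle z',z\rangle+\tfrac{h^2}2|z|^2\big).$$

The first inequality and $V\le2U$ give $U'\le(1+h)^2U$. Adding the two and dividing by $h$ gives the last claim. ∎

**Lemma 2 (Jacobian Bounds).** *Under the assumptions of Theorem 3, the matrix $J$ in (4) satisfies*

$$d-\log\det J\le\operatorname{tr}J^{-1}\le d,\qquad0\le\operatorname{tr}(\Gamma J^{-1})\le V,$$

$$\log\det J+\epsilon\operatorname{tr}(\Gamma J^{-1})\le(h-\beta)V+\beta V'.$$

*Proof.* As a product of positive definite matrices, $J$ has positive eigenvalues. The first lower bound follows from $1/s\ge1-\log s$. The other trace bounds follow from $J^{-1}=(I+h\Gamma)^{-1}K^{-1}$ and $0\prec K^{-1}\preceq M^{-1}$. For SDE, the last claim follows from $\log\det J\le cV$.

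For LC, put $\hat\epsilon=\epsilon(1+h)/(1+\epsilon)\ge\epsilon$. Then

$$\hat c=h-2\hat\epsilon,\qquad I-M=2\hat\epsilon\,\Gamma(I+h\Gamma)^{-1},\qquad\chi:=\hat\epsilon/h\le0.4141<\sqrt2-1 .$$

Since $\hat\beta\le\epsilon\le\hat\epsilon$, it suffices to prove

$$\log\det J+\hat\epsilon\operatorname{tr}(\Gamma J^{-1})-\hat\beta V'\le(h-\hat\epsilon)V.\tag{20}$$

The left side equals $\log\det(I+h\Gamma)-\frac12\operatorname{tr}(I-M)+\Omega$, where

$$\Omega=\log\det K-\operatorname{tr}(K-I)+\tfrac12\operatorname{tr}\big[(I-M)(K^{-1}-I)\big].$$

Work in an eigenbasis of $K$, with eigenvalues $n_i\ge M_{ii}$. The $i$-th term of $\Omega$ is nonpositive if $n_i\ge1$. Otherwise it is at most

$$-\tfrac12(1-n_i)^2+\tfrac12(M_{ii}^{-1}-1)(1-n_i)\le\tfrac18(M_{ii}^{-1}-1)^2 .$$

The function $(1/m-1)^2$ is convex on $(0,1]$, so $\Omega\le\frac18\operatorname{tr}(M^{-1}-I)^2$.

Every remaining term is a function of $\Gamma$. For an eigenvalue $\gamma$ of $\Gamma$, put $s=h\gamma/(1+h\gamma)\in[0,1)$. Inequality (20) follows from

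$$-\log(1-s)-\chi s+\frac{\chi^2s^2}{2(1-2\chi s)^2}\le(1-\chi)\frac s{1-s}.$$

The linear coefficients agree. Comparing the coefficients of $s^{j+2}$, it suffices that

$$\frac1{j+2}+\frac{\chi^2}2(j+1)(2\chi)^j\le1-\chi .$$

For $j=0$ this is $(1+\chi)^2\le2$. For $j\ge1$ we have $(j+1)(0.83)^j\le2.4$, so the left side is below $0.55<1-\chi$. ∎

**Lemma 3 (Transport Form of a Noisy Step).** *Let $Y,A$ be square-integrable random vectors, where $Y$ has a smooth density $\sigma$ with finite Fisher information. Fix $x$ and $s,\kappa>0$, and put $\tilde s=(1+\kappa)s$. Let $\tilde\sigma=\mathrm{law}(A)*\mathcal N(0,(\tilde s^2-s^2)I)$. There exist $\tilde Y\sim\tilde\sigma$ and vectors $P,D$ such that*

$$\tilde Y-Y=P-\kappa s^2\nabla\log\sigma(Y)=(1+\kappa)D+\kappa(Y-x),$$

$$\frac{\mathbb E|P|^2}{1+2\kappa}+\frac{3\kappa}2\mathbb E|D|^2\le\mathbb E|A-Y|^2+\kappa^2s^2(\mathcal I-\tilde{\mathcal I}).$$

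*Here $\mathcal I$ and $\tilde{\mathcal I}$ are the Fisher informations of $(Y-x)/s$ and $(\tilde Y-x)/\tilde s$ relative to $\mathcal N(0,I)$.*

*Proof.* Rescale so that $x=0$ and $s=1$. Let $\mathcal H=\mathrm{KL}(\cdot\|\mathcal N(0,I))$, and let $\nu_t$ be the Ornstein–Uhlenbeck flow started from $\mathrm{law}(A)$. Put $T=\log(1+\kappa)$.

Let $Y+D$ be the image of $Y$ under the optimal transport map to $\nu_T$. Then $\tilde Y=(1+\kappa)(Y+D)$ has law $\tilde\sigma$. With $\psi=\nabla\log\sigma(Y)+Y$, the two identities hold for $P=D+\kappa\psi+\kappa D$.

The functional $\mathcal H$ is $1$-convex along Wasserstein geodesics, and $\nu_t$ is its gradient flow (Ambrosio et al., 2005, Chapters 9–11). We use four standard consequences:

$$\mathcal H(\nu_T)\ge\mathcal H(\sigma)+\mathbb E\langle\psi,D\rangle+\tfrac12\mathbb E|D|^2,$$

$$\tfrac12\tfrac d{dt}W_2^2(\nu_t,\sigma)+\tfrac12W_2^2(\nu_t,\sigma)\le\mathcal H(\sigma)-\mathcal H(\nu_t),$$

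$$\tfrac d{dt}\mathcal H(\nu_t)=-\mathcal I(\nu_t),\qquad\mathcal I(\nu_t)\ge e^{2(T-t)}\tilde{\mathcal I}\quad(t\le T).$$

The last two give $\mathcal H(\nu_t)\ge\mathcal H(\nu_T)+\frac12(e^{2(T-t)}-1)\tilde{\mathcal I}$. Multiply the second by $2e^t$ and integrate over $[0,T]$:

$$(1+\kappa)\mathbb E|D|^2+2\kappa\big(\mathcal H(\nu_T)-\mathcal H(\sigma)\big)+\kappa^2\tilde{\mathcal I}\le\mathbb E|A-Y|^2 .$$

Insert the first inequality and complete the square, using $\mathbb E|\psi|^2=\mathcal I$:

$$\mathbb E|D+\kappa\psi|^2+2\kappa\,\mathbb E|D|^2\le\mathbb E|A-Y|^2+\kappa^2(\mathcal I-\tilde{\mathcal I}).$$

Finally, Young's inequality gives $|P|^2\le(1+2\kappa)\big(|D+\kappa\psi|^2+\frac\kappa2|D|^2\big)$. ∎
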